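# Self-Generated Exploration: The Regret of Following the Belief in Leadership Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *Follow the Belief* (FB), the policy by which a leader best responds at every round to the most likely behavioural profile of the follower. We consider a quantal response follower with so many unknown parameters that no single commitment identifies her. Wrong beliefs that confirm themselves then lie arbitrarily close to the truth, and greedy learning is commonly expected to fail. We prove that the fluctuations of the belief can supply all the exploration that is needed. Under explicit conditions, FB identifies the follower almost surely, and its pseudo-regret over $N$ rounds is at most $N^{\max\{1/2,\,2/(2+d)\}+o(1)}$, where $d\ge1$ is an effective dimension. For $d\ge2$ this rate is optimal among all policies. In security games against a SUQR attacker with unknown weights we find a threshold. With two targets worth covering, FB converges to a wrong commitment with probability one. With three or more, it identifies the attacker unless it ends up covering at most two targets, and its regret exponent is then exactly $2/3$.

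## 1 INTRODUCTION

In a leadership game one agent, the *leader*, announces a strategy, and another agent, the *follower*, reacts to it. The model is widely used in security, where the follower is a human attacker whose choices depart from perfect rationality. The leader can profit from these departures only if she learns them, and she has to learn them while playing.

Bisi et al. (2017) posed this problem for a follower taken from a finite list of known profiles. Their algorithm FB best responds to the most likely profile and never explores. They proved that its regret is constant when every commitment it may play separates the true profile from the others.

In applications the profile has unknown real parameters. For the Subjective Utility Quantal Response (SUQR) model of Nguyen et al. (2013), it is natural not to know how attractive each target is or how strongly coverage deters the attacker. The separation hypothesis then fails. At a fixed commitment, a rarely attacked target may be unattractive or well protected, and no amount of data tells which. There is a continuum of wrong profiles that predict exactly what is observed at their own best responses. The standard remedy is to force exploration. We ask whether this is necessary.

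**Original contributions** We show that FB can explore by itself, and we determine how fast.

- We give a local condition, *testability*, under which a self-confirming commitment cannot trap FB (Theorem 1).
- We bound the pseudo-regret of FB by $N^{\max\{1/2,\,2/(2+d)\}+o(1)}$ (Theorem 2). No policy does better than $N^{1/2-o(1)}$, and the exponent $2/3$ is exact when one parameter is hidden (Theorem 3).
- Against a SUQR attacker, we prove that FB fails with probability one with two targets, and that three covered targets suffice for it to learn (Theorem 4).
- We exhibit a finite game in which FB attains the optimal rate although the follower has a three-dimensional family of self-confirming impostors (Theorem 5).

The results are asymptotic. They hold almost surely, for Lebesgue-almost every follower.

## 2 RELATED WORKS

Borkar and Varaiya (1979) showed that greedy maximum-likelihood control can settle on a wrong model that is indistinguishable from the true one under its own optimal control. Such outcomes are akin to the self-confirming equilibria of Fudenberg and Levine (1993). Lai and Robbins (1982) and den Boer and Zwart (2014) proved that iterated least squares with a scalar control fails with positive probability; see also Keskin and Zeevi (2018). For finite structured bandits, Slivkins et al. (2025) proved that the greedy algorithm succeeds exactly when an identifiability condition excludes such impostors.

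Regret of order $\sqrt N$ is obtained in related pricing problems by forced experimentation, and it cannot be improved (Broder and Rusmevichientong, 2012; Keskin and Zeevi, 2014). Our Theorem 3(a) is an almost-sure counterpart of those lower bounds. In security games, Haghtalab et al. (2016) learn SUQR attackers from commitments chosen to be well separated.

The guarantees we know for greedy learning have one of three sources. Every action may identify the model (Broder and Rusmevichientong, 2012; Bisi et al., 2017). The models that cannot be told apart may all prescribe the optimal control, as for self-tuning regulators (Guo and Chen, 1991). Or exogenous contexts may provide the variation (Kannan et al., 2018; Bastani et al., 2021; Kang, 2026). None of these is present here. To the best of our knowledge, ours are the first polynomial rates for greedy learning in their absence.

Our mechanism is a stochastic relative of *bursting* in adaptive control (Anderson, 1985). The proofs borrow the Bayesian embedding of Sternby (1977) and Kumar (1990) and the self-concordance argument of Bach (2010). The effective dimension is modelled on the trace condition for transience of Peres et al. (2013).

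## 3 PROBLEM FORMULATION

The leader has $n+1$ actions. We identify her mixed strategies with a full-dimensional simplex $X\subset\mathbb R^n$. The follower has $M$ actions, encoded as the unit vectors and the origin of $\mathbb R^{M-1}$. A profile $\theta$ assigns to each commitment $x$ the vector $P_\theta(x)$ of the probabilities of the first $M-1$ actions. The interaction is shown in Figure 1.

```
for each t ∈ {1, ..., N}
    1. the leader commits to x_t ∈ X
    2. the follower plays y_t, drawn with mean P_θ(x_t)
    3. the leader observes y_t and incurs the loss ℓ(x_t, y_t)
```

Figure 1: The repeated game. The loss $\ell$ is known and affine in $x$.

Let $L_\theta(x)$ be the expected loss of $x$ against $\theta$, and let $L^*=\min_xL_\theta(x)$. The minimizers are the *best responses* to $\theta$.

**Definition 1.** *The pseudo-regret of a policy is the random variable* $R_N=\sum_{t=1}^N\big(L_\theta(x_t)-L^*\big)$.

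## 4 ANALYSED FOLLOWER PROFILES

### 4.1 QUANTAL RESPONSE WITH UNKNOWN WEIGHTS

Let $\psi(w)=\ln(1+\sum_me^{w_m})$ for $w\in\mathbb R^{M-1}$. We consider the logit responses

$$P_\theta(x)=\nabla\psi\big(w_\theta(x)\big),\qquad w_\theta(x)=a+\Phi(x)b,\qquad\theta=(a,b)\in\Theta=\mathbb R^{M-1}\times B.\tag{1}$$

The vector $a$ gives the attractiveness of each action. The vector $b$ describes the reaction to the commitment and lies in a compact convex set $B\subset\mathbb R^r$ with non-empty interior, $r\ge1$. The matrix $\Phi(x)$ is known and linear in $x$. We write $W_\theta(x)=\nabla^2\psi(w_\theta(x))$ for the covariance of the response.

One commitment says nothing about $b$, since a change of $a$ can offset any change of $b$. We assume throughout that any two distinct commitments determine the profile.

**Assumption 1.** *$\Phi(u)b\ne0$ for all non-zero $u\in\mathbb R^n$ and $b\in\mathbb R^r$.*

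### 4.2 SELF-CONFIRMING COMMITMENTS

Suppose that $\theta$ is interior to $\Theta$ and has a unique best response $x^*$. Suppose also that $x^*$ is non-degenerate: strict complementarity holds, and the Hessian of $L_\theta$ is positive definite along the smallest face containing $x^*$. Near $\theta$, the best response is then a smooth function $\Psi$ with values in that face, and

$$L_\theta(x)-L^*\ge c|x-x^*|^2\ \text{ on }X,\qquad L_\theta(x)-L^*\le C|x-x^*|^2\ \text{ on the face}.\tag{2}$$

The effect of changing $b$ while the response to $x$ is held fixed is

$$D(\theta',x)=\partial_b\Psi(\theta')-\partial_a\Psi(\theta')\,\Phi(x).\tag{3}$$

**Definition 2.** *Such a profile is* regular *if the $n\times r$ matrix $D=D(\theta,x^*)$ has rank $r$.*

Let $\mathcal E$ be the set of pairs $(x,P_{\theta'}(x))$ such that $x$ is a best response to some $\theta'\in\Theta$.

**Definition 3.** *A commitment $x$ is* self-confirming *for $\theta$ if $(x,P_\theta(x))\in\mathcal E$. It is* testable *if, near this pair, $\mathcal E$ lies in the zero set of a $C^2$ function $h(x,p)$ with $\nabla_ph\ne0$.*

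Testability means that optimality imposes a relation between commitment and response that does not involve $b$. One expects it on faces of dimension greater than $r$, where the first-order conditions outnumber the hidden parameters.

Every regular profile has suboptimal self-confirming commitments arbitrarily close to $x^*$. To see this, let

$$E(\theta')=w_{\theta'}(\Psi(\theta'))-w_\theta(\Psi(\theta')).\tag{4}$$

Its derivative at $\theta$ is $[I,\Phi(x^*)]$, so $(E,b)$ are local coordinates. In these coordinates $\partial_b\Psi=D$ at $\theta$. The profiles with $E=0$ therefore yield an $r$-dimensional manifold of self-confirming commitments.

Finally, let $W=W_\theta(x^*)$ and $\mathsf I(u)=\Phi(u)^\top W\Phi(u)$. Let $\mathcal K$ be the convex hull of $\{\mathsf I(u):|u|=1\}$.

**Definition 4.** *The* effective dimension *of a regular profile is*

$$d=\min\Big\{\frac{\operatorname{tr}\Sigma}{\|\Sigma\|}\ :\ \Sigma=DH^{-1}\mathsf I(u)H^{-1}D^\top,\ |u|=1,\ H\in\mathcal K\Big\},\tag{5}$$

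*where $\|\cdot\|$ is the operator norm.*

These matrices form a compact family and have rank $r$. Hence $1\le d\le r$, and $d>1$ whenever $r\ge2$.

## 5 IDENTIFYING THE FOLLOWER

### 5.1 FOLLOW THE BELIEF

Under the initial belief, $a$ is standard Gaussian and $b$ is independent and uniform on $B$. After $t$ rounds the belief has density proportional to $e^{-f_t}$ on $\Theta$, where

$$f_t(\theta')=\tfrac12|a'|^2+\sum_{s\le t}\Big(\psi(w_{\theta'}(x_s))-\langle y_s,w_{\theta'}(x_s)\rangle\Big).\tag{6}$$

Algorithm 1 is the algorithm of Bisi et al. (2017) for this belief. Ties are broken by any fixed measurable rule.

**Algorithm 1** FB

```
1: for all t = 0, 1, 2, ... do
2:     Select θ̂_t minimizing f_t over Θ
3:     Commit to a best response x_{t+1} to θ̂_t
4:     Observe y_{t+1} and compute f_{t+1} with Equation (6)
```

A bar denotes the average over the first $t$ rounds. We measure exploration by

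$$J_t=1+\sum_{s\le t}|x_s-\bar x_t|^2,$$

and we write $\mathcal I$ for the event $J_t\to\infty$.

**Theorem 1** (FB identification)**.** *For almost every $\theta$, the following holds almost surely. On $\mathcal I$, we have $\hat\theta_t\to\theta$. Outside $\mathcal I$, the commitments converge to a self-confirming commitment that is not testable. In particular, if all self-confirming commitments are testable, FB identifies the follower with probability one.*

**Theorem 2** (FB pseudo-regret upper bound)**.** *For almost every regular $\theta$ whose best response is testable, almost surely on $\mathcal I$,*

$$R_N\le N^{\max\{\frac12,\ \frac2{2+d}\}+o(1)}.$$

The proofs are reported in Appendix A. They follow the scaled deviation $z_t=t(x_{t+1}-\bar x_t)$. Testability ties $z_t$ to a random walk, so $|z_t|$ is rarely far below $\sqrt t$. This alone would make $J_t$ only logarithmic.

The rest comes from feedback. A deviation makes the next observation informative about $b$, which moves the belief, which changes the deviation. As a result, $z_t$ is nearly a martingale with steps of size $|z_t|/J_t$. Such a process cannot stay above $\sqrt t$ for long without large excursions, and the excursions increase $J_t$. They become more frequent as $d$ grows.

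### 5.2 LOWER BOUNDS

**Theorem 3** (Pseudo-regret lower bounds)**.** *Fix a policy. For almost every regular $\theta$, the following hold almost surely.*

*(a) $R_N\ge N^{1/2-o(1)}$.*

*(b) If the policy is FB and $r=1$, then $\limsup_N\ln R_N/\ln N\ge2/3$.*

*(c) If the policy is FB and both players have two actions, then the commitments converge to a point other than $x^*$. In particular, $R_N$ grows linearly.*

The proof is reported in Appendix A.

## 6 EVALUATION IN CONCRETE GAMES

### 6.1 SECURITY GAMES

We take the security game of Bisi et al. (2017). There are $M$ targets with values $v_m>0$, and $x$ is a probability distribution over them. Target $m$ is attacked with probability proportional to $\exp(a_m-\alpha x_m)$, at an expected loss of $v_m(1-x_m)$. Both $a$, normalized by $a_M=0$, and $\alpha\in[\alpha_-,\alpha_+]\subset(0,\infty)$ are unknown. With the origin at the uniform commitment, this is model (1) with $r=1$, and Assumption 1 holds. A target is *covered* if $x_m>0$.

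**Theorem 4** (FB against a SUQR attacker)**.** *For almost every $(a,\alpha)$, the following hold almost surely.*

*(a) If $M=2$ and the best response covers both targets, FB converges to a suboptimal commitment.*

*(b) Suppose that the best response covers at least three targets. Then either FB converges to a commitment covering at most two targets, or*

$$\hat\theta_t\to\theta\qquad\text{and}\qquad\limsup_{N\to\infty}\frac{\ln R_N}{\ln N}=\frac23 .$$

*(c) If $L^*\ge(\frac12+\frac1{\alpha_-})\max_mv_m$, the displayed conclusion of (b) holds with no alternative.*

For equal values $v$ and $a=0$ we have $L^*=(1-1/M)v$. With the range $\alpha\in[5,15]$ used by Bisi et al., part (c) therefore applies to an open set of games and attackers for every $M\ge4$.

### 6.2 A GAME IN WHICH FB IS OPTIMAL

**Theorem 5** (FB attains the optimal rate)**.** *There are a $5\times24$ leadership game, a model (1) with $r=3$, and a non-empty open set of regular profiles with the following property. For almost every profile in the set, almost surely, FB identifies the follower and $R_N=N^{1/2+o(1)}$.*

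Both theorems are proved in Appendix A.

## 7 CONCLUSIONS AND FUTURE RESEARCH

Self-confirming beliefs do not by themselves prevent a greedy leader from learning. When optimality has a testable implication, the noise in the follower's choices keeps the commitment moving, and belief updating amplifies this motion. The resulting exploration can be as good as any designed one, up to a factor $N^{o(1)}$.

Our bounds hold along almost every play and do not control the expected regret, which rare slow starts may dominate. We have also not shown that the exponent $2/(2+d)$ is exact for $1<d<2$. A further direction is to drop Assumption 1, which would cover followers who can be identified only by many commitments.

## APPENDIX A: PROOFS

### A.1 CONVENTIONS

We draw $\theta$ from the initial belief. Its density is positive, so an almost-sure statement under the joint law holds almost surely for almost every $\theta$. Let $\mathcal F_t$ be the history of play, which does not include $\theta$, and let $\mathbb E_t$ be the corresponding conditional expectation. Given $\mathcal F_t$, the density of $\theta$ is proportional to $e^{-f_t}$.

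Unless stated otherwise, the constants $c,C$ and the symbols $O(\cdot),o(\cdot)$ may depend on $\theta$ and on the realized play. Bounds are claimed for all large $t$. Auxiliary exponents, vectors and functions are taken from countable sets, so they too may depend on $\theta$ and on the play. A *block* is a range $T\le t<2T$ with $T$ a power of two.

Put $u_t=x_{t+1}-\bar x_t$ and $z_t=tu_t$. Then

$$\bar x_{t+1}-\bar x_t=\frac{u_t}{t+1},\qquad J_{t+1}-J_t=\frac{t\,|u_t|^2}{t+1},\qquad z_{t+1}-z_t=(t+1)(x_{t+2}-x_{t+1}).\tag{7}$$

Hence $J_t\le Ct$ and $\sum_{s\le t}|u_s|^2/J_s\le C\ln t$. If $J_t$ is bounded, then $\sum|u_t|^2<\infty$, and $\bar x_t$ and $x_t$ converge to a common limit. We also use

$$\xi_t=y_t-P_\theta(x_t),\qquad\eta_{t+1}=y_{t+1}-\mathbb E_ty_{t+1},\qquad e_t=|P_{\hat\theta_t}(x_{t+1})-P_\theta(x_{t+1})|.$$

We rely on two standard facts.

**(F1)** Let $\chi_{t+1}$ be martingale differences with $|\chi_{t+1}|\le\beta_t$, where $\beta_t$ is $\mathcal F_t$-measurable and polynomially bounded. Almost surely, on every interval inside every large block, $|\sum\chi_{t+1}|\le(1+\sum\beta_t^2)^{1/2}\ln T$. This follows from Azuma's inequality, a union bound over the intervals and the dyadic ranges of $\sum\beta_t^2$, and the Borel–Cantelli lemma.

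**(F2)** A non-negative adapted process $U_t$ converges almost surely on the event $\sum_t(\mathbb E_tU_{t+1}-U_t)^+<\infty$ (Robbins and Siegmund, 1971).

### A.2 THE MOST LIKELY PROFILE

**Lemma 1.** *Almost surely, $\hat\theta_t$ is bounded and the following hold.*

*(a) $P_{\hat\theta_t}(\bar x_t)=\bar y_t+O(J_t/t)$ and $P_\theta(\bar x_t)=\bar y_t-\bar\xi_t+O(J_t/t)$.*

*(b) $|\hat\theta_t-\theta|^2\le C\ln t/J_t$, $\ e_t\le C\big(\sqrt{\ln t/t}+|u_t||\hat\theta_t-\theta|\big)$, and $\sum_{s\le t}e_s\le C\sqrt t\ln t$.*

*(c) On $\mathcal I$, we have $\hat\theta_t\to\theta$.*

*Proof.* Every action eventually has empirical frequency at least $c$. Thus $f_t(a',b')\ge ct|a'|-Ct$, while $f_t(\theta)\le Ct$. So $\hat\theta_t$ is bounded.

Optimality in $a$ gives $\sum_{s\le t}P_{\hat\theta_t}(x_s)=t\bar y_t-\hat a_t$. Also $\sum_{s\le t}P_\theta(x_s)=t(\bar y_t-\bar\xi_t)$. Expand both sums around $\bar x_t$. The linear terms cancel, which proves (a).

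The matrix $\nabla^2\psi$ equals $\frac12\sum_{y,y'}p_yp_{y'}(y-y')(y-y')^\top$, where $p_y$ is the probability of action $y$. Since $\ln p_y$ is Lipschitz in the profile,

$$\nabla^2f_t(\theta')\preceq e^{C|\theta'-\theta''|}\,\nabla^2f_t(\theta'').\tag{8}$$

Let $V_t=\nabla^2f_t(\hat\theta_t)$. For $\delta=(\delta_a,\delta_b)$ use the *centred coordinates* $(\delta_w,\delta_b)$, where $\delta_w=\delta_a+\Phi(\bar x_t)\delta_b$. We have

$$\sum_{s\le t}|\delta_a+\Phi(x_s)\delta_b|^2=t|\delta_w|^2+\sum_{s\le t}|\Phi(x_s-\bar x_t)\delta_b|^2 .$$

Assumption 1 then gives

$$c\big(t|\delta_w|^2+(J_t-1)|\delta_b|^2\big)\le\delta^\top V_t\delta\le C\big(t|\delta_w|^2+J_t|\delta_b|^2\big).\tag{9}$$

Let $\tilde f=f_t-f_t(\hat\theta_t)$. By convexity, $\tilde f(\hat\theta_t+\delta/2)\le\frac12\tilde f(\hat\theta_t+\delta)$. A change of variables gives

$$\mathbb E_t\,e^{\tilde f(\theta)/2}\le2^{M-1+r}.\tag{10}$$

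By the Borel–Cantelli lemma, $\tilde f(\theta)\le4\ln t$ eventually. For $\delta=\theta-\hat\theta_t$, optimality and (8) give $\tilde f(\theta)\ge c\,\delta^\top V_t\delta$. Since $B$ is bounded, $t|\delta_w|^2+J_t|\delta_b|^2\le C\ln t$.

This is the first bound in (b). The second holds because the utilities at $x_{t+1}$ differ by $\delta_w+\Phi(u_t)\delta_b$. The third follows from the first two by the Cauchy–Schwarz inequality.

By (8)–(10) and convexity, the belief has mass at most $Ce^{-c\tau^2(J_t-1)}$ outside the ball of radius $\tau\le1$ around $\hat\theta_t$. By martingale convergence, the beliefs converge weakly to the law of $\theta$ given $\mathcal F_\infty$. On $\mathcal I$ this law is therefore a point mass, located at $\lim\hat\theta_t$. That point equals $\theta$ almost surely. ∎

Define

$$\sigma_t=1+\frac{|z_t|}{J_t},\qquad\varepsilon_t=\sqrt{J_t/t}+|u_t|,\qquad G_t=[I,\Phi(x_{t+1})].$$

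Note that $\sigma_t/t\le C\varepsilon_t/J_t$.

**Lemma 2.** *Let $\theta$ be regular. Almost surely on $\mathcal I$, we have $\varepsilon_t\to0$ and, for every possible value of $y_{t+1}$,*

$$\hat\theta_{t+1}-\hat\theta_t=V_t^{-1}G_t^\top\eta_{t+1}+O\Big(\frac{\sigma_t\varepsilon_t}{tJ_t}\Big),\qquad\|V_t^{-1}G_t^\top\|=O\Big(\frac{\sigma_t}t\Big),\tag{11}$$

$$z_{t+1}-z_t=S_t\eta_{t+1}+O\Big(\frac{\sigma_t\varepsilon_t}{J_t}\Big).\tag{12}$$

*Here*

$$S_t=(t+1)\nabla\Psi(\hat\theta_t)V_t^{-1}G_t^\top=D_tH_t^{-1}\Phi(z_t)^\top+O(1).$$

*Moreover, $D_t\to D$, the distance from $H_t/J_t$ to $\mathcal K$ tends to zero, and the conditional covariance of $\eta_{t+1}$ tends to $W$.*

*Proof.* By Lemma 1, eventually $\hat\theta_t$ is interior and $x_{t+1}=\Psi(\hat\theta_t)\to x^*$. Hence $\varepsilon_t\to0$. We drop the index $t$ where possible. Put $\gamma=\varepsilon/\sqrt J$. By (9),

$$\|V^{-1/2}\|\le CJ^{-1/2},\qquad\|GV^{-1/2}\|\le C\gamma,\qquad\gamma^2\le C\sigma/t .$$

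*The inverse Hessian.* In centred coordinates, $G=[I,\Phi(u)]$ and $V_{ww}$ is of order $t$. Since $\sum_s\Phi(x_s-\bar x_t)=0$,

$$V_{wb}=\sum_{s\le t}\big(W_{\hat\theta_t}(x_s)-W_{\hat\theta_t}(\bar x_t)\big)\Phi(x_s-\bar x_t)+O(1)=O(J).$$

As $W_{\hat\theta_t}(x_s)\to W$ when $s,t\to\infty$, we have $V_{bb}=\sum_{s\le t}\mathsf I(x_s-\bar x_t)+o(J)$. The Schur complement $H=V_{bb}-V_{bw}V_{ww}^{-1}V_{wb}$ differs from $V_{bb}$ by $O(J^2/t)=o(J)$. So $H/J$ approaches $\mathcal K$.

The $bb$ block of $V^{-1}$ is $H^{-1}$, and the other blocks are $O(1/t)$. Thus $V^{-1}G^\top$ has $w$-part $O(1/t)$ and $b$-part $H^{-1}\Phi(u)^\top+O(1/t)$. This gives the norm bound in (11). It also gives the formula for $S_t$, with $D_t=D(\hat\theta_t,\bar x_t)$.

*The update.* Let $\hat\eta=y_{t+1}-P_{\hat\theta_t}(x_{t+1})$ and $\Delta=\hat\theta_{t+1}-\hat\theta_t$. We have $\nabla f_{t+1}(\hat\theta_t)=-G^\top\hat\eta$. By (8) and convexity, $|V^{1/2}\Delta|\le C\gamma$, so $\hat\theta_{t+1}$ is interior.

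Therefore $\Delta=\tilde V^{-1}G^\top\hat\eta$, where $\tilde V$ is the average Hessian of $f_{t+1}$ between the two minimizers. By (8), $V^{-1/2}\tilde VV^{-1/2}=I+O(|\Delta|+\gamma^2)$. Hence

$$\Delta=V^{-1}G^\top\hat\eta+O\big((|\Delta|+\gamma^2)\,\varepsilon/J\big).$$

This implies $|\Delta|\le C\sigma/t$, and so (11) holds with $\hat\eta$ in place of $\eta_{t+1}$.

*The bias.* Use the variable $\omega=V^{1/2}(\theta'-\hat\theta_t)$. The ball $|\omega|\le J^{1/6}$ lies inside $\Theta$. On it, (8) gives $\tilde f=\frac12|\omega|^2+O(|\omega|^3J^{-1/2})$. Outside it, $\tilde f\ge c|\omega|$ by convexity. Under the belief, $\omega$ therefore has mean $O(J^{-1/2})$ and bounded second moment. Expanding $\nabla\psi$ gives

$$\hat\eta-\eta_{t+1}=\mathbb E_tP_\theta(x_{t+1})-P_{\hat\theta_t}(x_{t+1})=O(\gamma J^{-1/2}+\gamma^2)=O(\varepsilon/J).$$

This proves (11) and the claim about the covariance. Finally, (12) follows from (7) and a Taylor expansion of $\Psi$, because $t|\Delta|^2\le C\sigma\varepsilon/J$. ∎

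### A.3 PROOF OF THEOREM 1

We first show that a random walk with a moderate drift cannot stay near zero.

**Lemma 3.** *Let $Y_t$ be adapted, with $Y_{t+1}-Y_t=\chi_{t+1}+\rho_{t+1}$, where the $\chi_{t+1}$ are martingale differences bounded by a deterministic $C_0$. Let $\delta\ge T^{-1/2}$ and $\Lambda\ge1$. Consider the event that, in the block starting at $T$:*

- *every $\chi_{t+1}$ has conditional variance at least $1/C_0$;*
- *$\sum|\rho_{t+1}|\le\Lambda\sqrt T$;*
- *$|Y_t|\le\delta\sqrt T$ in at least half of the rounds.*

*Its probability is at most $C\delta\Lambda$, where $C$ depends only on $C_0$.*

*Proof.* The function $\varphi(y)=(y^2+\delta^2T)^{1/2}$ is convex and 1-Lipschitz. It satisfies $\varphi''\ge c/(\delta\sqrt T)$ for $|y|\le\delta\sqrt T+C_0$. Let $\iota_t$ be the indicator of $|Y_t|\le\delta\sqrt T$. Summing Taylor expansions over the block gives

$$\frac c{\delta\sqrt T}\sum\iota_t\chi_{t+1}^2\le\Big|\sum\chi_{t+1}\Big|+\Big|\sum\varphi'(Y_t)\chi_{t+1}\Big|+2\sum|\rho_{t+1}|.$$

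On the event, the sum of the conditional means of $\iota_t\chi_{t+1}^2$ is at least $T/(2C_0)$. It differs from $\sum\iota_t\chi_{t+1}^2$ by a martingale. All three martingales have expected absolute value $O(\sqrt T)$. Taking expectations on the event proves the claim. ∎

Countably many functions $h$ as in Definition 3 cover all testable pairs. After shrinking their neighbourhoods, we may take them globally defined, with bounded first and second derivatives.

Suppose that $x_t$ converges to a testable commitment with function $h$. Put $Y_t=t\,h(\bar x_t,\bar y_t)$ and $\hat p_t=P_{\hat\theta_t}(x_{t+1})$. By Lemma 1(a), $|\hat p_t-\bar y_t|\le C(|u_t|+J_t/t)$. Eventually $h(x_{t+1},\hat p_t)=0$. With $h$ and its derivatives evaluated at $(\bar x_t,\bar y_t)$, we have

$$Y_{t+1}-Y_t=h+\nabla_xh\cdot u_t+\nabla_ph\cdot(y_{t+1}-\bar y_t)+O(1/t),$$

$$0=h+\nabla_xh\cdot u_t+\nabla_ph\cdot(\hat p_t-\bar y_t)+O(|u_t|^2+J_t/t).$$

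Consequently

$$|Y_t|\le C(|z_t|+J_t),\qquad Y_{t+1}-Y_t=\nabla_ph\cdot\xi_{t+1}+O(e_t+|u_t|^2+J_t/t).\tag{13}$$

We apply Lemma 3 to $Y_t$ conditionally on $\theta$, with $\chi_{t+1}=\nabla_ph\cdot\xi_{t+1}$. Its conditional variance is eventually bounded below.

The first claim of the theorem is Lemma 1(c). Outside $\mathcal I$, the commitments converge to some $x_\infty$, and $\hat p_t\to P_\theta(x_\infty)$. Any limit point of $\hat\theta_t$ shows that $x_\infty$ is self-confirming.

Suppose that $x_\infty$ is testable. It suffices to rule out the event on which $h$ is a given function and all the constants are bounded by given deterministic values. On this event, Lemma 1(a) gives $e_t\le C(|\bar\xi_t|+|u_t|+1/t)$. Since $\sum|u_t|^2<\infty$, the remainders in (13) sum over a block to at most $C(\sqrt T+\sum|\bar\xi_t|)$. This bound has expectation $O(\sqrt T)$, so it exceeds $\delta^{-1/2}\sqrt T$ with probability at most $C\sqrt\delta$.

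By (13), we also have $\sum Y_t^2=o(T^2)$ over a block. For any fixed $\delta$, the third condition of Lemma 3 therefore holds in all large blocks. Lemma 3 with $\Lambda=\delta^{-1/2}$ and Fatou's lemma bound the probability of the event by $C\sqrt\delta$. Let $\delta\to0$. ∎

### A.4 PROOF OF THEOREM 2

Fix $q$ with $(2-d)^+<q<2$ and a small $\tau>0$. Put $\bar q=(q-1)^+$. Consider a large block with $J_{2T}\le T^{1/2-2\tau}$. We bound $\sum|z_t|^q$ over it from below and from above.

*Step 1: the deviation is often large.* By Lemma 1(b), the remainders in (13) sum to $O(\sqrt T\ln T)$. Apply Lemma 3 with $\delta=T^{-\tau}$ and $\Lambda=T^{\tau/2}$, and then the Borel–Cantelli lemma. In all large blocks of this kind, $|Y_t|>T^{1/2-\tau}$ in half of the rounds. By (13),

$$\sum_{T\le t<2T}|z_t|^q\ge c\,T^{1+q/2-q\tau}.\tag{14}$$

*Step 2: its $q$-th power drifts upwards.* Let $\Sigma_t$ be the conditional covariance of $S_t\eta_{t+1}$. By Lemma 2, when $t$ and $|z_t|/J_t$ are large, $(J_t/|z_t|)^2\Sigma_t$ is close to one of the matrices in (5). Since $2-q<d$,

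$$\operatorname{tr}\Sigma_t-(2-q)\|\Sigma_t\|\ge c|z_t|^2/J_t^2-C .$$

This also holds when $|z_t|/J_t$ is bounded, because $\Sigma_t$ is then bounded.

Split the block into $O(\ln T)$ intervals on which $K\le J_t<2K$ for a power of two $K$. On one such interval put $F_t=(|z_t|^2+K^2)^{1/2}$. Then $\sigma_t$ is of order $F_t/K$, so the steps of $z_t$ are $o(F_t)$. The Hessian of $F^q$ in $z$ is $qF^{q-2}\big(I-(2-q)zz^\top/F^2\big)$. Taylor's formula and (12) give

$$\mathbb E_tF_{t+1}^q-F_t^q\ge\frac q2F_t^{q-2}\big(\operatorname{tr}\Sigma_t-(2-q)\|\Sigma_t\|\big)-o\Big(\frac{F_t^q}{K^2}\Big)\ge\frac{cF_t^q-CK^q}{K^2}.\tag{15}$$

*Step 3: the total drift is limited.* All sums in this step are over the interval. Put $Z=T/\sqrt K$ and $A=\sum F_t^q/K^2$. By (7), $\sum|u_t|^2\le CK$. Hence

$$\sum F_t^2/K^2\le CZ^2,\qquad\sum\varepsilon_t^2\le CK .$$

By (12), (F1) and the Cauchy–Schwarz inequality, $z_t$ moves by at most $CZ\ln T$ over the interval. Since $F_t\le CT$, the quantity $F_t^q$ increases by at most $CZ^qT^{\bar q}\ln T$.

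The martingale part of $F_t^q$ has increments $O(F_t^q/K)$. Separating the cases $F_t\le Z$ and $F_t>Z$ gives

$$\sum F_t^{2q}/K^2\le AZ^q+CZ^{2q}T^{2\bar q}.$$

Sum (15) and use (F1) again:

$$cA\le CTK^{q-2}+C\big(\sqrt{AZ^q}+Z^qT^{\bar q}\big)\ln T .$$

Thus $A\le CTK^{q-2}+CZ^qT^{\bar q}\ln^2T$. Multiplying by $K^2$ and summing over the intervals yields

$$\sum_{T\le t<2T}|z_t|^q\le C\big(TJ_{2T}^q+J_{2T}^{2-q/2}\,T^{q+\bar q}\big)\ln^3T.\tag{16}$$

*Step 4: conclusion.* The first term of (16) is negligible compared with (14). So in every large block, either $J_{2T}>T^{1/2-2\tau}$ or

$$J_{2T}^{2-q/2}\ge T^{1-q/2-q\tau-\bar q-o(1)} .$$

Let $\tau\to0$ and $q\downarrow(2-d)^+$, so that $\bar q\to0$. We obtain $J_t\ge t^{\min\{1/2,\,d/(2+d)\}-o(1)}$. By (2) and Lemma 1(b), the regret of round $t+1$ is at most $C\ln t/J_t$. Summing over $t$ proves the theorem. ∎

### A.5 PROOF OF THEOREM 3

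**Part (a).** Let $\mathbf e$ be the first unit vector of $\mathbb R^r$. The regular profiles form an open set. Cover it by countably many small balls $U$, each at positive distance from the boundary of $\Theta$. Choose them so that, for some unit vector $\nu$, we have $\langle\nu,D(\theta',x)\mathbf e\rangle\ge c$ whenever $\theta'\in U$ and $x$ is within $c$ of $\Psi(U)$. The constants up to (17) are deterministic.

Condition on $\mathcal F_T$, and decompose $\Theta$ into lines of direction $(-\Phi(\bar x_T)\mathbf e,\mathbf e)$. Since $\nabla^2\psi$ is bounded, the restriction $f$ of $f_T$ to any such line satisfies $f''\le CJ_T$. Therefore

$$e^{-f(s_0+s)}+e^{-f(s_0-s)}\ge2e^{-f(s_0)-CJ_Ts^2}.$$

Integrating over $|s|\le c/\sqrt{J_T}$ shows that the conditional density of $\theta$ on the line is at most $C\sqrt{J_T}$ at points of $U$.

For small $\delta$, the points of the line that lie in $U$ and satisfy $|\Psi-\bar x_T|\le\delta/\sqrt{J_T}$ have total length at most $C\delta/\sqrt{J_T}$. Hence

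$$\mathbb P\big(\theta\in U,\ \sqrt{J_T}\,|\bar x_T-x^*|\le\delta\big)\le C\delta.\tag{17}$$

By the Borel–Cantelli lemma, $\sqrt{J_T}\,|\bar x_T-x^*|\ge\ln^{-2}T$ for all large powers of two. By (2),

$$R_T\ge c\big(J_T-1+T|\bar x_T-x^*|^2\big).$$

Both $R_t$ and $J_t$ are non-decreasing, so

$$J_t\le1+CR_t,\qquad R_tJ_t\ge t^{1-o(1)}.\tag{18}$$

This proves (a).

By (17) and Fatou's lemma, $\sqrt{J_T}\,|\bar x_T-x^*|$ almost surely does not tend to zero. Outside $\mathcal I$, the commitments therefore converge to a point other than $x^*$, and the regret is linear. It remains to prove (b) on $\mathcal I$, and to show that $\mathcal I$ has probability zero in (c).

On $\mathcal I$ we have $|\bar x_t-x^*|\le\sum_{s\ge t}|u_s|/s$ by (7). With (2), this shows that for $1/2\le\beta<1$,

$$|z_t|\le t^{\beta+o(1)}\quad\Longrightarrow\quad R_N\le N^{2\beta-1+o(1)}.\tag{19}$$

Both remaining parts rest on the fact that multiplicative noise does not amplify a scalar process.

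**Lemma 4.** *Let $Q_t$ be a real adapted process with increments $\Delta Q_t=Q_{t+1}-Q_t$. Let $g_t>0$ be predictable, with $\sqrt t\,g_t$ non-decreasing. Put $\delta_t=1/J_t+1/\sqrt t$. Suppose that on an event contained in $\mathcal I$,*

$$|\Delta Q_t|\le C(|Q_t|/J_t+g_t\delta_t)\quad\text{for every value of }y_{t+1},$$

$$\mathbb E_t(\Delta Q_t)^2\ge cQ_t^2/J_t^2-Cg_t^2\delta_t^2,\qquad|\mathbb E_t\Delta Q_t|\le o(|Q_t|/J_t^2)+Cg_t\delta_t^2,$$

*and $g_t+tg_t/J_t^2\le t^{\beta+o(1)}$, where $\beta>0$. Then $|Q_t|\le t^{\beta+o(1)}$ almost surely on that event.*

*Proof.* Fix $q\in(0,1)$ and let $F=(Q^2+g_t^2)^{1/2}$. The second derivative of $F^q$ in $Q$ is

$$-q(1-q)F^{q-2}+q(2-q)g_t^2F^{q-4}.$$

Since $\Delta Q_t=o(F)$, the conditional drift of $F^q$, with $g_t$ held fixed, is at most

$$CF^{q-1}|\mathbb E_t\Delta Q_t|+\big(Cg_t^2F^{q-4}-cF^{q-2}\big)\mathbb E_t(\Delta Q_t)^2 .$$

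By the hypotheses, this is at most $(o(1)-c)F^q/J_t^2+Cg_t^q\delta_t^2\le Cg_t^q\delta_t^2$. Moreover,

$$g_t^q\delta_t^2\le2(g_t/J_t^2)^q+2g_t^q/t\le t^{(\beta-1)q+o(1)}.$$

Replacing $g_t$ by $g_{t+1}$ adds at most $(g_{t+1}^q-g_t^q)^+$ to $F^q$. As $\sqrt t\,g_t$ is non-decreasing, these terms sum to at most $2g_{2T}^q$ over a block.

By (F2), the process $(Q_t^2+g_t^2)^{q/2}/t^{\beta'}$ is bounded for every $\beta'>\beta q+1-q$. Let $q\uparrow1$. ∎

**Part (b).** Choose a rational vector $\nu$ with $\langle\nu,D\rangle\ne0$. Put $Q_t=\langle\nu,z_t\rangle$ and $g_t=\sqrt t\ln t+J_t$. We first show that

$$|z_t|\le C(|Q_t|+g_t).\tag{20}$$

The self-confirming commitments obtained from (4) form a smooth curve with tangent $D$ at $x^*$. Parametrize it as $\Gamma(\langle\nu,x\rangle)$, and extend $\Gamma$ smoothly to $\mathbb R$. Since $|E(\hat\theta_s)|\le Ce_s$, we have

$$x_{s+1}=\Gamma(\langle\nu,x_{s+1}\rangle)+O(e_s)$$

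for all large $s$. Summing over $s$ and expanding $\Gamma$ around $\langle\nu,\bar x_t\rangle$ gives

$$t\bar x_t=t\,\Gamma(\langle\nu,\bar x_t\rangle)+O\Big(J_t+\sum_{s\le t}e_s\Big).$$

Hence $|z_t|\le C(|Q_t|+J_t+te_t+\sum_{s\le t}e_s)$. By Lemma 1, $te_t\le C\sqrt{t\ln t}+o(|z_t|)$ and $\sum_{s\le t}e_s\le Cg_t$. This proves (20).

By Lemma 2, $\langle\nu,S_t\eta_{t+1}\rangle$ has conditional variance at least $c|z_t|^2/J_t^2-C$. By (20), $\sigma_t\le C(|Q_t|+g_t)/J_t$. So (12) gives the three increment conditions of Lemma 4.

Let $\mu^*=\limsup\ln R_N/\ln N$. By part (a), $\mu^*\ge1/2$. Suppose that $\mu^*<2/3$, and take $\mu\in(\mu^*,2/3)$. By (18), $t^{1-\mu}\le J_t\le t^\mu$ eventually. Lemma 4 therefore applies with $\beta=2\mu-\frac12$. By (19) and (20), $\mu^*\le4\mu-2$. Letting $\mu\downarrow\mu^*$ gives $\mu^*\ge2/3$, a contradiction.

**Part (c).** Here $n=M-1=1$, and Assumption 1 forces $r=1$. Rescale $b$ so that $\Phi(x)=x$. We work on $\mathcal I$ and derive a contradiction.

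Represent the Gaussian term of (6) by a fictitious commitment $x_0=0$ of weight one. Put $k_0(\theta')=D(\theta',0)$ and $k_s(\theta')=W_{\theta'}(x_s)D(\theta',x_s)$ for $s\ge1$. The adjugate is linear on $2\times2$ matrices, so

$$Q_t:=\nabla\Psi(\hat\theta_t)\operatorname{adj}(V_t)\,G_t^\top=\sum_{s=0}^tk_s(\hat\theta_t)(x_{t+1}-x_s).$$

We set $Q_t=0$ when $\hat\theta_t$ is not regular.

For any Lipschitz function $k$,

$$\sum_{s=1}^tk(x_s)(x_{t+1}-x_s)=\frac{z_t}t\sum_{s=1}^tk(x_s)+O(J_t).\tag{21}$$

The average of $k_s(\hat\theta_t)$ tends to $WD\ne0$. Hence $|z_t|\le C(|Q_t|+J_t)$.

Next, write

$$Q_{t+1}=(x_{t+2}-x_{t+1})\sum_{s=0}^{t+1}k_s(\hat\theta_{t+1})+\sum_{s=0}^tk_s(\hat\theta_{t+1})(x_{t+1}-x_s).$$

We estimate the terms in turn.

- By (12), $x_{t+2}-x_{t+1}=Q_t\eta_{t+1}/\det V_t+O(\sigma_t\varepsilon_t/(tJ_t))$. By (9), $\det V_t$ is of order $tJ_t$.
- The first sum is of order $t$. It changes by $O(\sigma_t)$ if $\hat\theta_{t+1}$ is replaced by $\hat\theta_t$.
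- As a function of the profile, the second sum equals $Q_t$ at $\hat\theta_t$. By (21), its first and second derivatives are $O(\sigma_tJ_t)$.

Using (11), we obtain

$$\Delta Q_t=\big(\kappa_tQ_t+O(\sigma_t^2J_t/t)\big)\eta_{t+1}+O(\sigma_t\varepsilon_t/J_t),$$

where the coefficient of $\eta_{t+1}$ is $\mathcal F_t$-measurable and $|\kappa_t|$ is of order $1/J_t$.

If $|Q_t|\ge J_t$, the two error terms are $o(|Q_t|/J_t)$ and $o(|Q_t|/J_t^2)$, because $\sigma_tJ_t/t\to0$ and $\varepsilon_t\to0$. Otherwise $|z_t|\le CJ_t$, and they are $O(J_t/t)$ and $O((tJ_t)^{-1/2})$. Take

$$g_t=\min\{J_t^{3/2}/\sqrt t,\ \sqrt t\}.$$

Then $J_t/t\le Cg_t\delta_t$ and $(tJ_t)^{-1/2}\le g_t\delta_t^2$. Lemma 4 applies with $\beta=1/2$, so $|z_t|\le C(t^{0.6}+J_t)$.

By (7) and $u_t\to0$,

$$J_{t+1}-J_t\le|u_t||z_t|/t=o(1)\,(t^{0.6}+J_t)/t .$$

Thus $J_t=O(t^{0.6})$, and so $|z_t|=O(t^{0.6})$. By (19), $R_N\le N^{0.2+o(1)}$. This contradicts part (a). ∎

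### A.6 PROOF OF THEOREM 4

Here $x$ and $p$ are full probability vectors on the $M$ targets. Write $U_m=v_m(1-x_m)$ and $L=\sum_mp_mU_m$. Let $I$ be the set of covered targets. At a best response, the optimality conditions read

$$p_m\big(v_m+\alpha(U_m-L)\big)\le\lambda,\qquad\text{with equality for }m\in I.\tag{22}$$

Summing over all targets shows that $\lambda>0$.

*Uniqueness and curvature.* The best responses are the minimizers of $\sum_m\varphi_m(x_m)$, where

$$\varphi_m(s)=e^{a_m-\alpha s}\big(v_m(1-s)-L^*\big).$$

The function $-\varphi_m'$ is positive on an initial interval, possibly empty, and has negative derivative there. Each $x_m$ is therefore a non-increasing function of the positive Lagrange multiplier. Since the coordinates sum to one, the best response is unique. The Hessian of $L_\theta$ along its face is a positive multiple of $\operatorname{diag}(\varphi_m'')$, which is positive definite.

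*Strict complementarity.* Suppose that equality holds in (22) on a set $I'\supsetneq I$. Normalize the attack weights so that they equal $1/(v_m+\alpha(U_m-L))$ on $I'$, and call the other weights $q_j>0$. The definition of $L$ becomes

$$\sum_{m\in I'}\frac{U_m-L}{v_m+\alpha(U_m-L)}+\sum_{j\notin I'}q_j(U_j-L)=0 .$$

The left side has negative derivative in $L$. The solutions $(x,\alpha,q,L)$ thus form a manifold of dimension $|I|+M-|I'|<M$, and they determine $\theta$ smoothly. Since $\dim\Theta=M$, these profiles form a null set.

*Degenerate pairs.* Call $(x,p)\in\mathcal E$ degenerate if $U-L\mathbf 1$ is proportional to $v$ on $I$. In that case $x_m+L/v_m$ is constant on $I$. By (22), so is $p_mv_m$.

If $|I|\ge3$, then $x$ ranges over a set of dimension at most one, and $p$ over a set of dimension at most $M-3$. If $M=|I|=2$, then $U=L\mathbf 1$ and there is a single degenerate pair. The profile is a smooth function of $(x,p,\alpha)$. So almost every $\theta$ has no self-confirming commitment of either kind.

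If $D=0$, differentiating (22) along the direction used in (3) shows that $p_m(U_m-L)$ is constant on $I$. Then so is $p_mv_m$, and the pair is degenerate. Almost every profile in parts (a) and (b) is therefore regular. Part (a) now follows from Theorem 3(c).

*Testability.* Take a non-degenerate pair with $|I|\ge3$. Choose three covered targets on which $v$ and $U-L\mathbf 1$ are linearly independent. With all three columns restricted to these targets, let

$$h(x,p)=\det\big[\,v,\ U-L\mathbf 1,\ (1/p_m)_m\,\big]=\sum_m\zeta_m/p_m .$$

Here $\zeta=v\times(U-L\mathbf 1)\ne0$, extended by zeros to the other targets. By (22), $h$ vanishes on $\mathcal E$ near the pair.

Suppose that the derivative of $h$ along the simplex of responses is zero. Then there are numbers $k,k'$ with

$$\zeta_m/p_m^2+k(U_m-L)=k'\qquad\text{for all }m .$$

Multiplying by $p_m$ and summing gives $k'=h=0$. Since $\zeta$ is orthogonal to $U-L\mathbf 1$, we get $k\sum_mp_m^2(U_m-L)^2=0$. Hence $\zeta=0$, a contradiction.

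For almost every $\theta$, every self-confirming commitment that covers at least three targets is therefore testable. Part (b) follows from Theorems 1, 2 and 3(b), as $d=1$.

For part (c), a self-confirming commitment has $L=L_\theta(x)\ge L^*$. Since $\lambda>0$, every covered target satisfies

$$x_m<1+1/\alpha_--L^*/v_m\le1/2 .$$

So every self-confirming commitment, including $x^*$, covers at least three targets. ∎

### A.7 PROOF OF THEOREM 5

Let $n=4$ and $r=3$. The follower's actions are the triples $(i,j,\pm)$ with $i\le4$ and $j\le3$. Let $\phi_{ij}$ equal $\pm1$ on $(i,j,\pm)$ and zero on the other actions. The follower's utility is an unknown intercept plus $\sum_{i,j}x_ib_j\phi_{ij}$. Subtracting the utility of the last action gives the form (1), and Assumption 1 holds. The leader's loss is

$$\ell(x,\cdot)=\sum_{i\le4}x_i\phi_{i1}-\sum_{j\le3}\phi_{jj}+\frac{x_1}{12}.$$

Let $b_0=(1,0,0)$ and $\theta_0=(0,b_0)$. For $a=0$, the mean of $\phi_{ij}$ is $x_ib_j/12+O(|x|^3)$. Hence

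$$12\,L_{(0,b)}(x)=b_1|x|^2-\sum_{j\le3}(b-b_0)_jx_j+O(|x|^3).$$

Let $X$ be a simplex containing the origin in its interior, small enough that $L_{\theta_0}$ is strongly convex on it. Its five vertices are the leader's actions.

At $\theta_0$ we have $x^*=0$, $D=\frac12\binom{I_3}{0}$ and $\mathsf I(u)=|u|^2I_3/12$. So $\theta_0$ is regular and $d=3$. By continuity, nearby profiles are regular and have $d>2$.

At interior points, the first-order conditions are

$$\Omega_i(x,p,b):=\mathbb E_p[\partial_i\ell]+\sum_jb_j\operatorname{Cov}_p\big(\ell(x,\cdot),\phi_{ij}\big)=0,\qquad i\le4 .$$

Let $p_0$ be the uniform response. At $(0,p_0,b_0)$ we have $\partial_b\Omega=-\frac1{12}\binom{I_3}{0}$. The first three conditions are affine in $b$, so near $(0,p_0)$ they have a unique smooth solution $b(x,p)$. The function

$$h(x,p)=\Omega_4\big(x,p,b(x,p)\big)$$

vanishes on $\mathcal E$ near $(0,p_0)$. At $x=0$, the covariances in $\Omega_4$ are of second order in $p-p_0$. So $h$ has the same $p$-derivative at $(0,p_0)$ as $\mathbb E_p\phi_{41}$, and this derivative is non-zero.

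Finally, let $B$ be a sufficiently small ball around $b_0$, and let $\theta$ be close to $\theta_0$. Any profile that agrees with $\theta$ at some commitment is then close to $\theta_0$. Every self-confirming pair is thus close to $(0,p_0)$, and hence testable. Theorems 1, 2 and 3(a) complete the proof. ∎
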